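# On the Distribution of the Adaptive Gradient Update: A Proof by Rescaling

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang and Liu (2021) determined the exact density of the update of an adaptive gradient method whose gradients are i.i.d. Gaussian. The same density describes one coordinate of a random point on a sphere, and the standard proofs must first establish either the $\chi^2$ density or the area element of the sphere. This work gives a proof that needs neither. After one substitution in the current gradient, rescaling the past gradients makes the defining integral factor, and the density can be read off. No auxiliary distribution is computed.

## 1 Introduction

Adaptive gradient methods such as RMSProp (Tieleman and Hinton, 2012) and Adam (Kingma and Ba, 2015) divide each gradient by a running root mean square of the gradients. Liu et al. (2020) attributed the need for learning rate warmup to the large variance of the resulting step size early in training. Zhang and Liu (2021) pointed out that the current gradient also appears in the denominator, which keeps the update bounded. Their main theorem says that, for i.i.d. standard Gaussian gradients, simple averaging and no momentum, the update at step $t\ge2$ has density

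$$
f_t(v)=\frac{\Gamma(\frac t2)}{\sqrt{\pi t}\,\Gamma(\frac{t-1}2)}\left(1-\frac{v^2}{t}\right)^{\frac{t-3}{2}},\qquad |v|<\sqrt t. \tag{1}
$$

Our observation is that the law of the sum of the past squared gradients is not needed to prove (1). It is enough to know that dilating $\mathbb R^{t-1}$ by $s$ multiplies volumes by $s^{t-1}$.

This work contains: (1) a complete proof of the theorem, including its constant, based on this observation (*Section 4*); (2) proofs of the two variance corollaries, including monotonicity in time (*Section 4*); (3) the same calculation for spherically symmetric gradients and for exponential averaging (*Section 5*).

## 2 Related works

**Proofs through the $\chi^2$ distribution.** Zhang and Liu (2021) start from the $\chi^2$ densities with $1$ and $t-1$ degrees of freedom. They change variables in the plane, integrate out one variable to reach a Beta law, take a square root, and restore the sign. Recent treatments shorten this by quoting the beta–gamma theorem (Bignamini et al., 2026, Proposition 3.2; Ye, 2026, Lemma 16). However, the case of that theorem being quoted is just (1) for the squared variable.

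**Proofs through the sphere.** Formula (1) is classical as a marginal of the uniform law on the sphere of radius $\sqrt t$; see Diaconis and Freedman (1987) for the history of these marginals. In this approach one shows that a normalized Gaussian vector is uniform on the sphere, and then computes the area of a spherical zone, as in Kavruk (2010).

**Proofs by conditioning.** These are the closest to ours. Barthe et al. (2005, Theorem 3 and Corollaries 3–4), working with general $\ell_p$ norms, condition on the remainder of the denominator and substitute for the ratio. They then insert the gamma density of the remainder and rescale the resulting integral. The derivation of Student's density as a normal mixture follows the same pattern (Cook, 2009), and Einav (2014) uses the same ratio as a new variable after passing to polar coordinates.

The ideas of substituting and rescaling are therefore not ours. The simplification is to rescale the vector of past gradients itself. This removes the preliminary theorem and adds no step in its place.

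| Route | Must be established first | Remaining work |
|---|---|---|
| Beta–gamma | $\chi^2_1$ and $\chi^2_{t-1}$ densities | Planar Jacobian, gamma integral, square root, sign |
| Sphere | Uniformity on the sphere, and its area element | Slice, normalize |
| Conditioning | $\chi^2_{t-1}$ density | Substitute, rescale, normalize |
| This work | Nothing | Substitute, rescale, normalize |

We have not seen the argument in this form, although for so old a formula we cannot exclude an earlier appearance.

## 3 Notation and Preliminaries

Fix one parameter $\theta$, and let its gradients $g_1,\dots,g_t$ be i.i.d. $\mathcal N(0,1)$. Put $n_t=\sum_{i=1}^t g_i^2$. With learning rate $\lambda$, momentum $\mu=0$ and numerical bias $\epsilon=0$, the *update* is

$$
\Delta\theta:=\frac{\theta_t-\theta_{t-1}}{\lambda}=-\frac{g_t}{\sqrt{n_t/c_n}}=-\sqrt{c_n}\,U,\qquad U:=\frac{g_t}{\sqrt{n_t}}.
$$

Simple averaging means $c_n=t$. Theorem 1 of Zhang and Liu (2021) prints $c_n=1/t$, but its derivation and its density both correspond to $c_n=t$. We find the law of $U$, which settles every choice of $c_n$. At $t=1$ the update is a uniform random sign and has no density, so we take $t\ge2$.

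We write $|\cdot|$ for the Euclidean norm. Besides one-variable calculus, the proof of the theorem uses only:

- Tonelli's theorem, to exchange integrals of nonnegative functions;
- the dilation rule $dy=s^d\,dz$ for $y=sz$ in $\mathbb R^d$, where $s>0$;
- the identities $\Gamma(a+1)=a\Gamma(a)$, $\Gamma(1)=1$ and $\Gamma(\frac12)=\sqrt\pi$, to express the constant.

## 4 Distribution of the Update

Write $y\in\mathbb R^{t-1}$ for the past gradients and $x$ for the current one. Their joint density is $p(|y|^2+x^2)$, where $p(r)=(2\pi)^{-t/2}e^{-r/2}$.

For fixed $y\neq0$, the map $x\mapsto u=x/\sqrt{|y|^2+x^2}$ is an increasing bijection from $\mathbb R$ onto $(-1,1)$. With the abbreviation $s=\sqrt{1-u^2}$,

$$
x=\frac{|y|\,u}{s},\qquad dx=\frac{|y|}{s^3}\,du,\qquad |y|^2+x^2=|y/s|^2 .
$$

Make this substitution, exchange the two integrals, and then put $y=sz$, so that $|y|\,dy=s^t|z|\,dz$. For every Borel set $A\subseteq(-1,1)$,

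$$
\begin{aligned}
\mathbb P(U\in A)
&=\int_A s^{-3}\int_{\mathbb R^{t-1}}|y|\,p(|y/s|^2)\,dy\,du\\
&=\int_A s^{t-3}\,du\;\cdot\int_{\mathbb R^{t-1}}|z|\,p(|z|^2)\,dz .
\end{aligned}\tag{2}
$$

The last factor does not depend on $A$. Taking $A=(-1,1)$ shows that it equals $1/I_t$, where $I_t=\int_{-1}^1s^{t-3}\,du$. Hence $U$ has density $(1-u^2)^{(t-3)/2}/I_t$.

The constant comes from Wallis's classical recursion. We have $I_2=\pi$ and $I_3=2$, and integrating $\frac{d}{du}(us^{t-1})=ts^{t-1}-(t-1)s^{t-3}$ over $(-1,1)$ gives

$$
tI_{t+2}=(t-1)I_t. \tag{3}
$$

The sequence $\sqrt\pi\,\Gamma(\frac{t-1}2)/\Gamma(\frac t2)$ has the same two initial values and obeys the same recursion, so it equals $I_t$. Since $\Delta\theta=-\sqrt t\,U$, the update has density (1). $\square$

This completes the proof of the main theorem.

**Theorem 1** (Zhang and Liu, 2021). *Let $t\ge2$, let $g_1,\dots,g_t$ be i.i.d. $\mathcal N(0,1)$, and let $n_t=\sum_{i=1}^tg_i^2$. Then $\Delta\theta=-g_t/\sqrt{n_t/t}$ has the density $f_t$ of (1) on $(-\sqrt t,\sqrt t)$, and density zero elsewhere.*

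For completeness, we also prove the two consequences drawn in that paper.

**Corollary 1.** *For every $t\ge 2$, $\operatorname{Var}(\Delta\theta)=1$.*

*Proof.* The update is bounded and symmetric, so its mean is zero. The $t$ variables $g_i^2/n_t$ have the same law and sum to $1$, so $\mathbb E[(\Delta\theta)^2]=t\,\mathbb E[U^2]=1$. $\square$

**Corollary 2.** *For every $t\ge2$,*

$$
\operatorname{Var}(|\Delta\theta|)=1-\frac{4t\,\Gamma(\frac t2)^2}{\pi(t-1)^2\,\Gamma(\frac{t-1}2)^2}.
$$

*This quantity increases strictly with $t$, and its limit is $1-2/\pi$.*

*Proof.* Since $\int_{-1}^1|u|s^{t-3}\,du=2/(t-1)$, we have $\mathbb E|\Delta\theta|=2\sqrt t/((t-1)I_t)$. Together with Corollary 1, this gives the formula.

By (3), the product $(t-1)I_tI_{t+1}$ does not depend on $t$, so it equals $I_2I_3=2\pi$. The last factor of (2), taken at step $t+1$, gives $1/I_{t+1}=\mathbb E[\sqrt{n_t}]/\sqrt{2\pi}$. Therefore

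$$
\mathbb E|\Delta\theta|=\frac{\sqrt t\,I_{t+1}}{\pi}=\frac{\sqrt{2/\pi}}{\mathbb E\sqrt{n_t/t}}.
$$

It remains to show that $\mathbb E\sqrt{n_t/t}$ increases strictly to $1$, for which we use a standard leave-one-out argument. The variable $n_{t+1}/(t+1)$ is the average of the $t+1$ variables $(n_{t+1}-g_i^2)/t$. These are almost surely distinct, and each has the law of $n_t/t$. Strict concavity of the square root gives the strict increase. The limit follows from

$$
\mathbb E\left|\sqrt{n_t/t}-1\right|\le\mathbb E\left|n_t/t-1\right|\le\sqrt{\operatorname{Var}(n_t/t)}=\sqrt{2/t}.\qquad\square
$$

## 5 Which assumptions does the proof use?

### 5.1 Must the gradients be Gaussian?

The proof of Theorem 1 never uses the formula for $p$. It applies unchanged whenever $(g_1,\dots,g_t)$ has a density that depends only on its Euclidean norm. Examples are i.i.d. centered Gaussians of any positive variance, and such Gaussians multiplied by one independent positive random scale, however heavy its tail. This invariance is well known (Fang et al., 1990), and here it needs no separate argument.

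### 5.2 What happens under exponential averaging?

Adam uses $n_t=(1-\beta)\sum_{j=0}^{t-1}\beta^jg_{t-j}^2$ and $c_n=1-\beta^t$, with $0<\beta<1$. For $\mu=\epsilon=0$, its update is

$$
\Delta\theta=-\sqrt{\frac{1-\beta^t}{1-\beta}}\;U_\beta,\qquad U_\beta:=\frac{g_t}{\big(\sum_{j=0}^{t-1}\beta^jg_{t-j}^2\big)^{1/2}}.
$$

The past gradients now form a weighted sum of squares, to which the $\chi^2$ density does not apply in general. Our calculation still works if each coordinate is rescaled separately.

**Proposition 1.** *Let $t\ge2$ and $0<\beta\le1$, let the gradients be i.i.d. $\mathcal N(0,1)$, and put $q_j=1-(1-\beta^j)u^2$. The density of $U_\beta$ at $u\in(-1,1)$ is*

$$
\frac{(1-u^2)^{\frac{t-3}2}}{\sqrt{2\pi\,q_1\cdots q_{t-1}}}\;\mathbb E\Bigg[\bigg(\sum_{j=1}^{t-1}\frac{\beta^jZ_j^2}{q_j}\bigg)^{1/2}\Bigg],
$$

*where $Z_1,\dots,Z_{t-1}$ are i.i.d. $\mathcal N(0,1)$.*

*Proof.* Let $y_j$ stand for $g_{t-j}$, and put $R(y)=(\sum_{j=1}^{t-1}\beta^jy_j^2)^{1/2}$. The substitution $x=R(y)u/s$ gives $dx=R(y)s^{-3}\,du$ and $|y|^2+x^2=\sum_jq_jy_j^2/s^2$. As in (2), the density is

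$$
s^{-3}\int_{\mathbb R^{t-1}}R(y)\,p\Big(\sum_jq_jy_j^2/s^2\Big)\,dy.
$$

Putting $y_j=sz_j/\sqrt{q_j}$ yields the stated expression. $\square$

This is an exact integral representation rather than a closed form. At $\beta=1$ every $q_j$ equals $1$, and it reduces to (2).

## 6 Concluding Remark

The exponent in (1) is the result of counting powers of $s=\sqrt{1-u^2}$. The volume of the past gradients contributes $t-1$, their norm contributes $1$, and the derivative of $u/s$ contributes $-3$.

*Implications.* The shape of the update distribution is due to symmetry and scaling, and it does not depend on Gaussian tails. Agreement between an observed histogram and (1) therefore does not, on its own, show that the gradients are Gaussian.

## References

F. Barthe, O. Guédon, S. Mendelson and A. Naor. A probabilistic approach to the geometry of the $\ell_p^n$-ball. *Annals of Probability*, 33(2):480–513, 2005.

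D. A. Bignamini, E. G. Casini and A. Martinelli. Asymptotic behaviour for isotropic Pearson random walks. arXiv:2609.05195, 2026.

J. D. Cook. Student-t as a mixture of normals. Note, johndcook.com/t_normal_mixture.pdf, 2009.

P. Diaconis and D. Freedman. A dozen de Finetti-style results in search of a theory. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 23(S2):397–423, 1987.

A. Einav. On the subadditivity of the entropy on the sphere. arXiv:1404.1434, 2014.

K.-T. Fang, S. Kotz and K. W. Ng. *Symmetric Multivariate and Related Distributions*. Chapman and Hall, 1990.

A. S. Kavruk (scribe). High-dimensional measures and geometry. Lecture notes of February 18, University of Houston, 2010.

D. P. Kingma and J. Ba. Adam: A method for stochastic optimization. *ICLR*, 2015.

L. Liu, H. Jiang, P. He, W. Chen, X. Liu, J. Gao and J. Han. On the variance of the adaptive learning rate and beyond. *ICLR*, 2020.

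T. Tieleman and G. Hinton. Lecture 6.5, RMSProp. *Neural Networks for Machine Learning*, Coursera, 2012.

H. Ye. High-probability last-iterate guarantees for two-point Gaussian zeroth-order stochastic gradient descent. arXiv:2606.20446, 2026.

Zhang Zhiyi and Liu Ziyin. On the distributional properties of adaptive gradients. *UAI*, 2021. arXiv:2105.07222.
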